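# Long Term Preferences under a Bandit Recommender System: Equilibria in One Dimension, Arbitrary Dynamics in Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Lankireddy, Nair and Manjunath model a softmax least squares recommender whose users drift towards the items they are shown. They prove that the joint process approaches a chain recurrent set of an ODE, and they draw their conclusions from the equilibria of that ODE. We ask how much more can be proved about the limit set. If item attributes are scalars, it consists of equilibria. In every higher dimension, the model is universal.

Fix any exploration parameter, any user sensitivity, and a generic catalogue whose convex hull misses the origin. Two items are enough. Given any smooth map from the preferences of finitely many users to estimates of those users, we construct a population in which the unmodified recommender implements that map to any $C^1$ accuracy. This happens with positive probability from all initial preferences. Preferences can therefore approximate any flow inside the convex hull of the items, and their limit set can approximate any compact connected subset of it. The same holds for every generic catalogue under strong exploitation. In the filter bubble regime, it also holds when user attributes contain an intercept.

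# 1 Introduction

## 1.1 Background and Motivation

A recommender system (RS) that learns from its users also changes them. Lankireddy, Nair and Manjunath [1] study this loop for a contextual linear bandit. Their general result [1, Theorem 4.1] is that the algorithm state and the preferences approach a chain recurrent set of an ODE. They also note that preferences end up in the convex hull of the items.

The rest of their analysis starts from the observation that trajectories converge. On that basis, they find that exploration leads to a common preference, that exploitation leads to filter bubbles, and that an intercept in the user attributes allows the RS to learn everyone. A chain recurrent set can be far more complicated than an equilibrium, so it matters whether the observation can be made a theorem.

## 1.2 Research objectives

We determine how far the general result of [1] can be improved. The answer depends on the dimension $d$ of the item attributes.

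- For $d=1$, the limit set almost surely consists of equilibria, for every population and all parameters (Theorem 2.3).
- For $d\ge2$, the population can be chosen so that the RS follows any prescribed feedback law (Theorem 4.1). Up to approximation, the only restrictions on the limit set of a given number of users are that it is connected and lies in the convex hull (Corollary 4.3).

In the second result, the catalogue, the exploration parameter and the sensitivity are fixed in advance. We choose only user attributes and arrival probabilities. The result covers arbitrarily strong exploration, where a single user has a unique equilibrium.

## 1.3 Literature Review

**Interactions between RS and users.** Closed loop models of recommendation include those of Rossi et al. [2] and Dean and Morgenstern [3]. Shashidhar et al. [4] apply the ODE method to popularity bias and characterize the equilibria of their model. We know of no universality result for the model of [1].

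**Learning that does not settle.** Misspecified Bayesian learners can cycle [5, 6]. Closest to our algorithm, Jehiel and Satpathy [7] combine logit choice with payoff averaging over coarse categories. They construct problems with three categories that cycle almost surely at high logit sensitivity. Satpathy [8] obtains cycles in Markov decision problems. These works design the payoffs and produce periodic orbits. Here the payoffs are determined by the users' own drift, and we obtain arbitrary dynamics, although only with positive probability.

**Universal systems.** Smale [9] showed that competing species can have arbitrary dynamics, and Andrade et al. [10] proved a similar result for replicator learning in matrix games. The strategy of realizing a vector field on an invariant manifold comes from Poláčik [11] and Vakulenko [12]. We also borrow weak coupling of marginally stable units [13] and simulation by sigmoid networks [14]. Our contribution is to build these components out of users who share one least squares fit.

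## 1.4 Outline

Section 2 describes the model and treats scalar items. Section 3 develops the components of the population. Section 4 assembles them and discusses the consequences.

# 2 Model of Interaction

## 2.1 Model Description

We use the model of [1, Chapter 4]. The *catalogue* $W$ consists of items $w_1,\dots,w_K$ that span $\mathbb R^d$. A *population* consists of attributes $v_1,\dots,v_N$ that span $\mathbb R^p$, together with arrival probabilities $\lambda_n>0$. The algorithm state is a $d\times p$ matrix $\Theta_t$, with $\theta_t=\operatorname{vec}\Theta_t$. We call $x_{n,t}=\Theta_tv_n$ the *estimate* of user $n$.

At time $t$, a user $U_t$ is drawn independently from $(\lambda_n)$. The RS recommends item $A_t=k$ with probability $\pi_k(x_{U_t,t})$, where
$$\pi_k(x)=\frac{e^{aw_k^\top x}}{\sum_le^{aw_l^\top x}},\qquad a>0 .$$
The reward is $R_t=w_{A_t}^\top\psi_{U_t,t}+\epsilon_t$, with independent and identically distributed noise of mean zero and finite variance. Put $c_{nk}=v_n\otimes w_k$ and $c_t=c_{U_tA_t}$. The updates are
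$$\theta_{t+1}=\arg\min_\theta\ \zeta\sum_{n,k}(c_{nk}^\top\theta)^2+\sum_{s\le t}(R_s-c_s^\top\theta)^2,$$
$$\psi_{n,t+1}=\psi_{n,t}+\beta_t[U_t=n](w_{A_t}-\psi_{n,t}).$$
Here $\theta_1=0$, $\zeta>0$ and $(t+1)\beta_t\to\rho>0$. The initial preferences are arbitrary.

## 2.2 Obtaining the Asymptotic ODE

Define
$$m(x)=\sum_k\pi_k(x)w_k,\qquad M(x)=\sum_k\pi_k(x)w_kw_k^\top\succ0,$$
$$H=Dm=a(M-mm^\top),\qquad \phi(x,\psi)=M(x)(\psi-x).$$
We have $\theta_t=S_t^{-1}h_t$, where
$$S_t=\frac1t\Big(\zeta\sum_{n,k}c_{nk}c_{nk}^\top+\sum_{s<t}c_sc_s^\top\Big),\qquad h_t=\frac1t\sum_{s<t}c_sR_s .$$
The preferences are deterministically bounded. Hence $\Omega_t=(S_t,h_t,\psi_t)$ is a stochastic approximation recursion with steps $1/(t+1)$, uniformly vanishing bias, and martingale noise of uniformly bounded conditional variance. In the coordinates $(\theta,S,\psi)$, its ODE is
$$
\begin{aligned}
S\dot\theta&=\sum_n\lambda_n\,v_n\otimes\phi(x_n,\psi_n),\\
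\dot S&=\bar S(\theta)-S,\qquad \bar S(\theta)=\sum_n\lambda_n\,v_nv_n^\top\otimes M(x_n),\\
\dot\psi_n&=\rho\lambda_n\big(m(x_n)-\psi_n\big).
\end{aligned}\tag{1}
$$
This is the ODE of [1], with the recommendation history represented by $S$. Its time is $\tau_t=\sum_{s<t}1/(s+1)$. On a compact invariant set, $\psi_n$ is an average of past values of $m(x_n)$, so it lies in the relative interior of $\operatorname{conv}W$.

We need [1, Theorem 4.1] in the following form.

**Lemma 2.1.** *Almost surely, $\Omega_t$ stays in a compact subset of $\{S\succ0\}$, and its limit set is a connected, internally chain transitive invariant set of (1).*

*Proof.* Let $T_{nk}$ count the recommendations of item $k$ to user $n$. Then $\theta_t$ is the least squares solution of the equations $c_{nk}^\top\theta=\bar R_{nk}$ with weights $\zeta+T_{nk}$. Here $\bar R_{nk}$ is the corresponding total reward divided by $\zeta+T_{nk}$, which is almost surely bounded by the strong law.

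By the Cramer and Cauchy–Binet formulas, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems [15]. So $\theta_t$ is bounded, and all recommendation probabilities are bounded below. The martingale strong law gives $\liminf T_{nk}/t>0$, which proves the first claim. The second is the limit set theorem of stochastic approximation [16, Sections 4–5]. ∎

An *attractor* is a nonempty, compact, invariant and asymptotically stable set.

**Lemma 2.2.** *For every attractor $\mathcal A$ of (1) and all initial preferences, $\Omega_t\to\mathcal A$ with positive probability.*

*Proof.* Let $\mathcal N$ be a compact neighbourhood of $\mathcal A$ inside its basin. We first use the standard trapping argument [16, Section 7]. Choose $T$ such that the flow for any time in $[T,T+1]$ maps $\mathcal N$ into its interior.

Suppose that $t$ is large, that $\Omega_t\in\mathcal N$, and that all partial sums of the step-weighted noise from time $t$ onward are below a small constant. Apply Gronwall's inequality on successive windows of length about $T$. The process returns to $\mathcal N$ after each window and stays in a compact subset of the basin. Its limit set is invariant, so it lies in $\mathcal A$. By Doob's inequality, the noise condition has conditional probability $1-O(1/t)$.

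It remains to show that $P(\Omega_t\in\mathcal N)>0$ for all large $t$. Take a solution $\Omega^*(\tau)$ in $\mathcal A$, with estimates $x_n^*(\tau)$. Consider the modified process that recommends to user $n$ from the deterministic distribution $\pi(x_n^*(\tau_t))$. The difference $e_t=\psi_{n,t}-\psi_n^*(\tau_t)$ satisfies
$$e_{t+1}=e_t+\tfrac1{t+1}\big(-\rho\lambda_ne_t+\text{martingale noise}+o(1)\big),$$
so $e_t\to0$ almost surely. The differences in $S$ and $h$ then satisfy the same recursion with $1$ in place of $\rho\lambda_n$.

Thus the modified process lies in $\mathcal N$ at time $t$ with probability tending to one. Both processes give every item positive probability at every step. Their laws up to any finite time are therefore mutually absolutely continuous. ∎

## 2.3 Long term behavior with scalar items

The next proof uses a Lyapunov function of Cohen–Grossberg type [17].

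**Theorem 2.3.** *Let $d=1$, with items that are not all equal. For every population and all $a,\rho>0$, the limit set almost surely consists of equilibria of (1).*

*Proof.* The function $m$ is an increasing diffeomorphism onto the interior of $\operatorname{conv}W$. Put $\Lambda(x)=\int_0^xM(s)\,ds$ and
$$\mathcal E(\theta,\psi)=\sum_n\lambda_n\Big[\int_0^{x_n}M(s)(s-\psi_n)\,ds+\int_{m(0)}^{\psi_n}\Lambda(m^{-1}(s))\,ds\Big].$$
This function is smooth near the limit set, and $\nabla_\theta\mathcal E=-S\dot\theta$. Also,
$$\partial_{\psi_n}\mathcal E=\lambda_n\big[\Lambda(m^{-1}(\psi_n))-\Lambda(x_n)\big]$$
has the sign of $-\dot\psi_n$. So $\mathcal E$ strictly decreases outside the invariant set $\{\nabla\mathcal E=0\}$.

By Sard's theorem, the values of $\mathcal E$ on that set have empty interior. The set therefore contains every internally chain transitive set [16, Proposition 6.4]. On it, $\theta$ and $\psi$ are constant, and boundedness in backward time forces $S=\bar S(\theta)$. ∎

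# 3 Components of the Population

From now on, $d\ge2$. This section builds two components. *Anchors* let us place the estimate of a rare user anywhere in $\mathbb R^d$. *Units* are sets of users whose linearized dynamics have exactly one neutral direction.

We call an equilibrium *stable* if its Jacobian is Hurwitz. At an equilibrium of (1), the derivatives of $\dot\theta$ and $\dot\psi$ with respect to $S$ vanish. Replacing $S$ by $\bar S(\theta)$ therefore preserves the equilibria and only removes eigenvalues equal to $-1$. We make this replacement whenever we study equilibria, including when some preferences are held fixed.

## 3.1 Assumptions on the catalogue

Call $y$ a *stable point* if $m(y)=y$ and $H(y)\prec I$. For a user with an attribute coordinate of its own, the equations are $\dot x=\psi-x$ and $\dot\psi=\rho\lambda(m(x)-\psi)$. The stable points are exactly the stable equilibria of this system.

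A vector $e$ *separates the items* if the numbers $w_k^\top e$ are distinct and the items with $w_k^\top e\neq0$ span $\mathbb R^d$.

**Assumption 1 (General position).** Any two items are linearly independent, no three are collinear, and the sums $w_k+w_l$ with $k<l$ are distinct.

**Assumption 2 (Gain).** Either $0\notin\operatorname{conv}W$, or $a\ge a_0(W)$, where $a_0(W)$ is the constant obtained in Lemma 3.5.

**Assumption 3 (Separation).** One of the following holds:

- (a) some stable point $y$ separates the items;
- (b) there are stable points $y,y'$ such that $y-y'$ separates the items.

**Lemma 3.1.** *For each $a>0$, almost every catalogue satisfies Assumptions 1 and 3(a). Almost every catalogue satisfies all three assumptions for all large $a$.*

*Proof.* Assumption 1 fails only on a null set. Translating every item by one vector leaves $\pi$ unchanged and translates $m$. Let $W_0$ range over catalogues whose first item is zero, and translate $W_0$ by $y-m_{W_0}(y)$ to obtain $W$. This parametrizes all pairs consisting of a catalogue $W$ and a fixed point $y$ of $m_W$.

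The map $(W_0,y)\mapsto W$ is smooth, between spaces of equal dimension. Its critical points are those with $\det(I-H(y))=0$. The pairs in which $y$ fails to separate lie in the zero set of a nonzero analytic function. Both sets have null image, the first by Sard's theorem. Finally, a maximizer of $a^{-1}\log\sum_ke^{aw_k^\top y}-|y|^2/2$ is a fixed point with $H(y)\preceq I$. This proves the first claim.

Suppose that $|w_k|^2>w_k^\top w_l$ for all $l\ne k$. For large $a$, the map $m$ contracts a small ball about $w_k$ into itself. This gives a stable point that tends to $w_k$ as $a\to\infty$. The longest item has this property and generically separates the items. Separation is an open condition, so the second claim follows. ∎

Three explicit cases satisfy all the assumptions.

- **Items $(2,0)$ and $(0,1)$, for every $a>0$.** Fixed points correspond to roots of $u=\frac32+\frac52\tanh(au/2)$, where $u=(w_1-w_2)^\top y$. The positive root is stable by concavity, which gives 3(a).
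- **$W=I_2$, for every $a>2$.** The two nonzero roots of $u=\tanh(au/2)$ give 3(b).
- **The catalogue $(1,0),(0,1),(1,1)/\sqrt2$ of [1], for large $a$.** The stable points near the first two items give 3(b).

## 3.2 Perturbation of stable equilibria

Consider a smooth system $\dot\xi=F(\xi,\psi)$, where $\psi$ is a parameter in a compact convex set. A *stable branch* is a smooth map that assigns a stable equilibrium to each $\psi$. The following facts are standard [18].

**Lemma 3.2.**

1. *Let the matrices $A,B,C,D$ depend continuously on $\gamma\ge0$ and $\psi$, with $A$ invertible at $\gamma=0$. As $\gamma\downarrow0$, the eigenvalues of $\begin{pmatrix}A&B\\ \gamma C&\gamma D\end{pmatrix}$ split into two groups. The first tends to the spectrum of $A$. The second, divided by $\gamma$, tends to the spectrum of $D-CA^{-1}B$. Both limits hold with multiplicity and uniformly in $\psi$.*
2. *A stable branch persists under smooth perturbations of $F$ that are $C^1$-small near its graph, and it varies continuously in $C^1$.*
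3. *Let $F=\mathcal L\xi+\kappa R(\xi,\psi,\kappa)$, where zero is a semisimple eigenvalue of $\mathcal L$ and all other eigenvalues have negative real part. Let $\Pi$ be the spectral projection onto $\ker\mathcal L$. Any stable branch of $\dot\xi=\Pi R(\xi,\psi,0)$ on $\ker\mathcal L$ is a $C^1$ limit of stable branches of $F$ as $\kappa\downarrow0$.*

*Proof.* For part 1, take the limit of the characteristic polynomial to get the first group. For the second, replace its variable by $\gamma s$ and divide the lower rows by $\gamma$. The limit is $\det(-A)\det(sI-D+CA^{-1}B)$.

Part 2 follows from the implicit function theorem and compactness. For part 3, apply that theorem to the equations $(I-\Pi)F=0$ and $\Pi R=0$. Stability follows from part 1, with $B=0$ in the limit. ∎

## 3.3 Forces exerted by a user

A user with estimate $x$ whose preference has settled contributes $G(x)=\phi(x,m(x))$ to (1). Its derivative is $J=J^0+MH$, where
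$$J^0(x)=-M+a\sum_k\pi_k\,w_kw_k^\top(m-x)(w_k-m)^\top \tag{2}$$
is the derivative with the preference held fixed.

**Lemma 3.3.**

1. *If $e$ separates the items, then the vectors $G(y'+te)$, $t\in\mathbb R$, span $\mathbb R^d$ for every $y'$.*
2. *Under Assumption 1, the matrices $J(x)$, $x\in\mathbb R^d$, span $\mathbb R^{d\times d}$.*

*Proof.* In both parts we clear the softmax denominators. We then use the fact that distinct exponentials are linearly independent over polynomials.

Suppose that $u^\top G(y'+te)\equiv0$. The terms with a factor $t$ give $\sum_k\pi_k(u^\top w_k)(w_k^\top e)\equiv0$. The exponents are distinct, so every product $(u^\top w_k)(w_k^\top e)$ vanishes. Hence $u=0$.

Now suppose that $\operatorname{tr}(V^\top J(x))\equiv0$. By (2), the terms with a factor linear in $x$ give
$$\sum_{k,l}e^{a(w_k+w_l)^\top x}\,\big[w_k^\top V(w_k-w_l)\big]\,w_k\equiv0 .$$
The terms with $k=l$ vanish. The other exponents are distinct for distinct pairs, and $w_k,w_l$ are independent. So $w_k^\top Vw_l=w_k^\top Vw_k$ for all $k,l$.

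The items span, so $Vw_l$ is a vector $u$ that does not depend on $l$. It follows that $V(w_k-m)=0$ and $VH=0$. Therefore $0\equiv\operatorname{tr}(V^\top J)=-m(x)^\top u$. This gives $u=0$ and then $V=0$. ∎

The matrices $J(x)$ are thus not confined to the symmetric ones. This will allow influence to run in one direction only.

## 3.4 Placing the estimate of a user

In case 3(a), put $\alpha_0=0$ and $y'=0$, and let $\alpha_1,\dots,\alpha_d$ be the standard basis of $\mathbb R^d$. In case 3(b), let $\alpha_0,\dots,\alpha_d$ be the standard basis of $\mathbb R^{d+1}$. An attribute is *admissible* if it is an affine combination of the $\alpha_i$. We write $Y$ for the algorithm state on these coordinates.

Whenever we add users, their arrival probabilities are taken from a designated user with attribute $\alpha_0$.

**Lemma 3.4 (Anchors).** *Under Assumption 3, there is a population with admissible attributes that has the following property. Let $b_1,\dots,b_q\in\mathbb R^d$, and let $\eta>0$ be small. One can add $q$ users with admissible attributes and probability $\eta$ each, so that their estimates at a stable equilibrium $Y^*$ are exactly $b_1,\dots,b_q$. Moreover, every $b\in\mathbb R^d$ equals $Y^*\alpha(b)$ for a unique admissible $\alpha(b)$.*

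*Proof.* Equilibria are the solutions of $\sum_n\lambda_nv_n\otimes G(Yv_n)=0$. At a stable equilibrium, the derivative of this equation in $Y$ is invertible. The equilibrium therefore continues smoothly when users of small probability are added. It remains stable by Lemma 3.2(1), with the new preferences as the slow block, $B=0$ in the limit, and $D=-\rho I$.

Start with equally likely users $\alpha_0,\dots,\alpha_d$. Their equations decouple, and there is a stable equilibrium with $Y\alpha_0=y'$ and $Y\alpha_i=y$ for $i\ge1$. The matrix $J(y)=M(y)(H(y)-I)$ is invertible. By Lemma 3.3(1), we can choose nonzero $t_2,\dots,t_d$ such that $y-y'$ and the vectors
$$u_i=t_iJ(y)^{-1}G\big(y'+t_i(y-y')\big)$$
form a basis.

Add users with attributes $\alpha_0+t_i(\alpha_i-\alpha_0)$ and probability $\eta'$ each. The new equilibrium satisfies
$$Y\alpha_0=y'+O(\eta'),\qquad Y\alpha_1=y,\qquad Y\alpha_i=y-(d+1)\eta'u_i+O(\eta'^2)\quad(i\ge2).$$
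These $d+1$ points are affinely independent for small $\eta'>0$. Fix such a population.

For $Y$ near its equilibrium, $Y\alpha=b$ has a unique admissible solution $\alpha(b,Y)$, which is smooth in $Y$. Add $\eta\sum_j\alpha(b_j,Y)\otimes G(b_j)$ to the equilibrium equation, and solve for $Y=Y^*$ by the implicit function theorem. Give the new users the attributes $\alpha(b_j,Y^*)$. Stability follows as in the first paragraph. ∎

## 3.5 Units with one neutral direction

Let $\mathcal O$ be a finite list of points $b\in\mathbb R^d$ with weights $\mu_b>0$. Write $S_\mu$, $J^0_\mu$, $N_\mu$ and $J_\mu$ for the weighted sums of $M(b)$, $J^0(b)$, $M(b)H(b)$ and $J(b)$. Call $\mu$ *critical* if both of the following hold:

- $S_\mu^{-1}J_\mu^0$ is Hurwitz;
- $\Gamma_\mu=-(J^0_\mu)^{-1}N_\mu$ has $1$ as a simple eigenvalue, and its other eigenvalues have modulus below $1/2$.

In that case $J_\mu=J^0_\mu(I-\Gamma_\mu)$ has rank $d-1$. We denote left and right null vectors of $J_\mu$ by $\ell$ and $r$.

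**Lemma 3.5 (Units).** *Under Assumptions 1 and 2, there is a list $\mathcal O$ such that the matrices $J(b)$, $b\in\mathcal O$, span $\mathbb R^{d\times d}$, and the pairs $(\ell,r)$ of critical weights contain a nonempty open subset of $\mathbb R^{2d}$.*

*Proof.* Relabel the items so that $[w_1,w_2]$ is an edge of $\operatorname{conv}W$ and $w_1,\dots,w_d$ are linearly independent vertices. Let $\nu$ be a direction in which exactly $w_1$ and $w_2$ have maximal inner product. Let $\nu_k$ be a direction in which only $w_k$ does. Put $\Delta=w_1-w_2$ and $\bar w=(w_1+w_2)/2$. For $T>0$, put
$$k_1=\tfrac a2\big(|\bar w|^2-T\nu^\top w_1\big),\qquad k_2=\tfrac a8|\Delta|^2 .$$
We take a limit in which $aT\to\infty$ and $k_1\to\infty$.

- Suppose that $0\notin\operatorname{conv}W$. The polyhedron $\{\nu:\nu^\top w_k\le-1\text{ for all }k\}$ has a vertex, at which at least $d$ constraints are tight. A small perturbation of this vertex selects an edge with $\nu^\top w_1<0$. Use this edge, keep $a$ fixed, and let $T\to\infty$.
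- Otherwise, fix $T$ with $T\nu^\top w_1<|\bar w|^2$ and let $a\to\infty$. The point from which the argument below works defines $a_0(W)$.

For $\vartheta\in[3/4,5/4]$, give $T\nu$ the weight $\mu_*=\vartheta/(k_2+\vartheta k_1)$, which tends to zero. Give $T\nu_k$ the weight $1-\mu_*/2$ for $k=1,2$, and the weight $1$ for $2<k\le d$. By (2), up to errors exponentially small in $aT$,
$$S_\mu=S_0:=\sum_{k\le d}w_kw_k^\top,\qquad J^0_\mu=-S_0+\mu_*f_1\Delta^\top,\qquad N_\mu=\mu_*f_2\Delta^\top,$$
where
$$f_1=\tfrac a4(w_1w_1^\top-w_2w_2^\top)(\bar w-T\nu),\qquad f_2=\tfrac a8(w_1w_1^\top+w_2w_2^\top)\Delta .$$

Since $w_k^\top S_0^{-1}w_l=[k=l]$ for $k,l\le d$, we have $\Delta^\top S_0^{-1}f_i=k_i$. Ignoring the errors, $S_\mu^{-1}J^0_\mu$ has the eigenvalues $-1$ and
$$-1+\mu_*k_1=-\frac{k_2}{k_2+\vartheta k_1}.$$
Likewise, $\Gamma_\mu$ has rank one and trace $\mu_*k_2/(1-\mu_*k_1)=\vartheta$.

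These matrices, the inverse of $J^0_\mu$, and the reciprocal of the stability margin are all polynomially bounded in $aT$. The spectra of two $d\times d$ matrices $A,A'$ can be matched within $C_d(\|A\|+\|A'\|)^{1-1/d}\|A-A'\|^{1/d}$ [19]. The errors therefore move all these eigenvalues by exponentially small amounts.

Fix $aT$ large. Using Lemma 3.3(2), append points whose matrices $J(b)$ span, and give them very small weights. For all $\vartheta$, the matrix $S_\mu^{-1}J_\mu^0$ is still Hurwitz. The matrix $\Gamma_\mu$ has one eigenvalue within $1/8$ of $\vartheta$, and the others within $1/8$ of zero. The first is real, simple and continuous in $\vartheta$, so it equals $1$ for some $\vartheta$. This gives critical weights.

The linear map $\mu\mapsto J_\mu$ is onto. Nearby weights therefore realize $V_1^{-\top}J_\mu V_2^{-1}$ for all $V_1,V_2$ near $I$. This matrix is singular, so those weights are also critical. Their null vectors are $V_1\ell$ and $V_2r$. ∎

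**Lemma 3.6.** *Let $\mu$ be critical and let $\gamma>0$ be small. Consider the system with input $f$ given by*
$$S_\mu\dot z=J_\mu^0z+\sum_b\mu_bM(b)\varphi_b+f,\qquad \dot\varphi_b=\gamma\big(H(b)z-\varphi_b\big).\tag{3}$$
*It has a simple zero eigenvalue, with null vector $(r,(H(b)r)_b)$. All its other eigenvalues have negative real part. After rescaling $\ell$, the spectral coordinate $s$ along this null vector satisfies $\dot s=\ell^\top f$.*

*Proof.* Apply Lemma 3.2(1). The fast block is Hurwitz. The Schur complement is $-I$ plus the product of the block column $(H(b))_b$ and the block row $(-\mu_b(J_\mu^0)^{-1}M(b))_b$. The reverse product is $\Gamma_\mu$. So all eigenvalues but one have negative real part, and the stated null vector accounts for the last.

Direct differentiation gives
$$\frac d{d\tau}\,\ell^\top\Big(S_\mu z+\gamma^{-1}\sum_b\mu_bM(b)\varphi_b\Big)=\ell^\top J_\mu z+\ell^\top f=\ell^\top f .$$
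Since the zero eigenvalue is simple, this functional is nonzero on the null vector. Scale $\ell$ so that its value there is one. ∎

# 4 Long Term Behavior in Higher Dimensions

## 4.1 Realizing an arbitrary feedback law

Let $\mathbb B\subset\mathbb R^d$ be a closed ball that contains the items in its interior. We consider $g$ groups of users. A *feedback law* is a smooth map $X:\mathbb R^{dg}\to\mathbb R^{dg}$. It prescribes the estimate $X_i(\psi)$ of group $i$ when the groups have preferences $\psi=(\psi_1,\dots,\psi_g)$. An RS that learns correctly follows the identity law.

**Theorem 4.1.** *Fix $d\ge2$, $W$, $a$ and $\rho$, subject to Assumptions 1–3. For every feedback law $X$ and every $\varepsilon>0$, there are finitely many auxiliary users, attributes $v^1,\dots,v^g$ and a number $\lambda>0$ with the following property.*

*Let $L$ be large. Form the population consisting of the auxiliary users and, for each $i$, a group of $L$ users with attribute $v^i$ and probability $\lambda/L$ each. Then there is a map $\tilde X$ with $\|\tilde X-X\|_{C^1(\mathbb B^g)}<\varepsilon$ such that:*

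1. *The ODE (1) has a locally attracting, forward invariant manifold parametrized by $\psi\in\mathbb B^g$. On it, every member of group $i$ has preference $\psi_i$ and estimate $\tilde X_i(\psi)$, and*
$$\dot\psi_i=\frac{\rho\lambda}L\big(m(\tilde X_i(\psi))-\psi_i\big).\tag{4}$$
2. *Let $\mathcal A$ be an attractor of (4), and let $\psi_t$ list the preferences of one user from each group. From all initial preferences, with positive probability, the limit set of $\psi_t$ is an internally chain transitive subset of $\mathcal A$, and the estimates satisfy $x_{i,t}-\tilde X_i(\psi_t)\to0$.*

*Under Assumption 3(b), all attributes can be taken on one hyperplane that misses the origin.*

*Proof.* We first design a system that computes $X$ using only the nonlinearity $\phi$. We then realize it with users.

**Step 1: A system that computes $X$.** Hold $\psi$ fixed. Let $\xi=(\xi_1,\dots,\xi_4)\in(\mathbb R^{dg})^4$, and let $\mathbf M(\xi_4)$ be block diagonal with blocks $M(\xi_{4,i})$. Consider
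$$\dot\xi_1=\mathbf M(\xi_4)(\psi-\xi_2),\quad\dot\xi_2=\xi_1-\xi_2,\quad\dot\xi_3=X(\xi_2)-\xi_3,\quad\dot\xi_4=\xi_3-\xi_4 .$$
It has the branch of equilibria $(\psi,\psi,X(\psi),X(\psi))$. The Jacobian there is block triangular. Its eigenvalues are $-1$ and the roots of $s^2+s+c$, where $c>0$ ranges over the eigenvalues of $\mathbf M$. So the branch is stable.

Write the first equation as
$$\dot\xi_1=\big(\phi(\xi_{4,i},\psi_i)\big)_{i\le g}+\mathbf M(\xi_4)(\xi_4-\xi_2).$$
Let $\sigma$ be the logistic function. Linear combinations of functions $\sigma\circ l$, with $l$ affine, are $C^1$-dense on compact sets [20]. Approximate both $\mathbf M(\xi_4)(\xi_4-\xi_2)$ and $X(\xi_2)$ near the branch in this way, using affine functions $l_i(\xi_2,\xi_4)$ for $g<i\le g+g'$. By Lemma 3.2(2), the resulting system has a stable branch whose last component is within $\varepsilon/2$ of $X$ in $C^1$.

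Next we express $\sigma$ through $\phi$. Take $\Delta$ and $\nu$ as in Lemma 3.5. Perturbing $\nu$ within $\Delta^\perp$ if necessary, assume that $\nu^\top w_1\ne0$. Choose $w^*$ with $w^{*\top}w_1=1$ and $w^{*\top}w_2=0$. For a new parameter $T$, set
$$x_i=\xi_{4,i}\quad(i\le g),\qquad x_i=T\nu+\frac{l_i(\xi_2,\xi_4)}{a|\Delta|^2}\Delta\quad(i>g).$$
For $i>g$, introduce further parameters $\psi_i\in\mathbb B$, collected in a vector $\chi$. As $T\to\infty$,
$$-\frac{w^{*\top}\phi(x_i,\psi_i)}{T\,\nu^\top w_1}\longrightarrow\sigma(l_i)$$
in $C^1$ on compact sets of $(\xi,\chi)$. Substituting the left side for $\sigma(l_i)$ gives a system
$$\dot\xi=A_0\xi+B_0\Phi,\qquad x=b+E\xi,\qquad \Phi=\big(\phi(x_i,\psi_i)\big)_{i\le g+g'},\tag{5}$$
with constant $A_0,B_0,E$ and $b=(b_i)$. Here $EB_0=0$, because $\Phi$ drives only $\xi_1,\xi_3$, while $x$ depends only on $\xi_2,\xi_4$.

The *response* of a stable branch over $\mathbb B^{g+g'}$ is the resulting map $x(\psi,\chi)$. Call it *good* if both of the following hold:

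- The derivative of $(m(x_i))_{i>g}$ in $\chi$ has norm below $1/2$. The equation $\chi=(m(x_i))_{i>g}$ then has a unique solution $\chi(\psi)$.
- The map $\psi\mapsto(x_i(\psi,\chi(\psi)))_{i\le g}$ is at $C^1$ distance less than $\varepsilon$ from $X$.

Goodness is a $C^1$-open condition. As $T\to\infty$, the stable branch of (5) converges in $C^1$ to the previous branch, which does not depend on $\chi$. Also, $H$ is bounded and $E$ does not depend on $T$. The response is therefore good for large $T$. Fix such a $T$.

**Step 2: The background population.** Let $P=d(g+g')+4dg$. By Lemma 3.5, choose critical weights $\mu^1,\dots,\mu^P$ such that any $d$ of the vectors $r_j$ are independent, and likewise for the $\ell_j$. Append $P$ coordinates to the anchor attributes, on which the anchors are zero. Write $\Theta=[Y\ Z]$ and $z=\operatorname{vec}Z$, and let $e_j$ be the standard basis of $\mathbb R^P$.

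A *probe* $(b,u)$ is a pair of users with attributes $(\alpha(b),\pm u)$, each of probability $\eta$. We add two kinds of probes to the anchors.

- *Unit $j$* consists of the probes $(b,\sqrt{\mu_b^j}\,e_j)$ for $b\in\mathcal O$.
- There is one *coupler* $(b,\sqrt\kappa\,u)$ for each $b\in\mathcal O$ and each direction $e_j$ or $e_j\pm e_k$ with $j<k$. The vector $u$ is a multiple of that direction. These multiples and $\kappa>0$ are chosen later.

Apply Lemma 3.4 to the points $b$ of all these users. The two members of a probe cancel in the equation for $Z$. So there is an equilibrium with $\Theta=[Y^*\ 0]$.

Its linearization splits into two parts. The *even part* consists of $Y$, the anchor preferences and the mean preference of each probe. It does not depend on the vectors $u$ or on $\kappa$, and it is Hurwitz by Lemma 3.4. The *odd part* consists of $Z$ and half the difference $\varphi$ of the two preferences in each probe. With sums over all probes $(b,u)$, and after cancelling a factor $2\eta$, it is
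$$
\begin{aligned}
\sum\big(uu^\top\otimes M(b)\big)\dot z&=\sum u\otimes\big[J^0(b)Zu+M(b)\varphi\big],\\
\dot\varphi&=\rho\eta\big(H(b)Zu-\varphi\big).
\end{aligned}\tag{6}
$$
Without the couplers, rescaling each $\varphi$ turns (6) into $P$ separate copies of (3), with $\gamma=\rho\eta$. Fix $\eta$ small enough for Lemmas 3.4 and 3.6, and scale the $\ell_j$ as in Lemma 3.6.

We claim that the sizes of the couplers can be chosen to make
$$A=\sum_{\text{couplers}}\big[u_ju_k\,\ell_j^\top J(b)\,r_k\big]_{j,k}\tag{7}$$
equal to any given $P\times P$ matrix.

The attainable matrices form a convex cone. The numbers $\ell_j^\top J(b)r_j$ have $\mu^j$-weighted sum zero, and they are not all zero because the $J(b)$ span. They therefore take both signs, and the directions $e_j$ give every diagonal matrix.

Modulo diagonal matrices, the directions $e_j\pm e_k$ put
$$\pm\big(\ell_j^\top J(b)r_k,\ \ell_k^\top J(b)r_j\big)$$
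in the positions $(j,k)$ and $(k,j)$. Since $d\ge2$, our choice makes $r_j$ and $r_k$ independent. The two entries are then independent linear functionals of $J(b)$, so these pairs span $\mathbb R^2$. This proves the claim.

**Step 3: Changing coordinates in (5).** Choose disjoint sets $I_i\subset\{1,\dots,P\}$ of size $d$, for $i\le g+g'$. Let $Q$ be block diagonal, with the invertible blocks $\sum_{j\in I_i}r_j\ell_j^\top$. Extend (5) to
$$\dot\xi=A_0\xi+B_0\Phi,\qquad\dot o=\Phi-o,\qquad x=b+E\xi+\omega Qo .$$
At $\omega=0$, this system has a stable branch with the same response as (5). Fix $\omega>0$ small enough that the response remains good.

Put $\xi'=\xi-B_0o$. Since $EB_0=0$, we have $x-b=E\xi'+\omega Qo$. Thus $(x-b,\xi')$ are linear coordinates for $(\xi,o)$. In them, $\dot\xi'$ is linear, and $\dot x$ is linear plus $\omega Q\Phi$.

Define $s\in\mathbb R^P$ by $x_i=b_i+\sum_{j\in I_i}r_js_j$, with the remaining $4dg$ coordinates equal to $\xi'$. The system becomes
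$$\dot s_j=(As)_j+\omega\sum_i[j\in I_i]\,\ell_j^\top\phi(x_i,\psi_i)\tag{8}$$
for some matrix $A$. Choose the couplers so that (7) equals this matrix.

**Step 4: Weak coupling.** Let $\mathbf 1_i$ be the indicator vector of $I_i$, and put $x_i=b_i+Z\mathbf 1_i$. Modify the first equation of (6) by adding
$$\kappa\omega\sum_i\big(\mathbf 1_i\mathbf 1_i^\top\otimes M(x_i)\big)\dot z\ \text{ on the left},\qquad \kappa\omega\sum_i\mathbf 1_i\otimes\phi(x_i,\psi_i)\ \text{ on the right}.\tag{9}$$
Divide each coupler's $\varphi$ by $\sqrt\kappa$. The system is now smooth in $\kappa$.

At $\kappa=0$ it is linear. The units evolve separately, and the couplers follow them with eigenvalue $-\rho\eta$. So zero is a semisimple eigenvalue of multiplicity $P$, and the other eigenvalues have negative real part. The kernel is given by
$$Z=[r_1s_1\ \cdots\ r_Ps_P],\qquad\varphi=H(b)Zu .$$

We compute the terms of first order in $\kappa$ on this kernel. Corrections to the left side contribute nothing, because the unperturbed $\dot z$ vanishes there. The right side contributes
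$$\sum_{\text{couplers}}u\otimes J(b)Zu+\omega\sum_i\mathbf 1_i\otimes\phi(x_i,\psi_i).$$
By Lemma 3.6, the spectral projection applies $\ell_j^\top$ to block $j$ of this vector. The result is exactly (8). By Lemma 3.2(3), we can fix $\kappa>0$ such that the modified system has a stable branch with a good response.

**Step 5: Supplying the terms (9) with users.** For each $i\le g+g'$, add one user with attribute and probability
$$v^i=\big(\alpha(b_i),\ \mathbf 1_i/\delta\big),\qquad\lambda=2\eta\kappa\omega\delta^2 .$$
For now, hold its preference at $\psi_i$. Write the deviation of $\Theta$ and of each background preference from the equilibrium of Step 2 as $\delta$ times a new variable. In particular, $Y=Y^*+\delta\hat Y$ and $Z=\delta\hat Z$. Then
$$x_i=b_i+\hat Z\mathbf 1_i+\delta\hat Y\alpha(b_i).$$

Divide the equations by $\delta$, and put $\hat v^i=(\delta\alpha(b_i),\mathbf 1_i)$. The new user adds $2\eta\kappa\omega\,\hat v^i\hat v^{i\top}\otimes M(x_i)$ to $\bar S$. It adds $2\eta\kappa\omega\,\hat v^i\otimes\phi(x_i,\psi_i)$ to the right side of the equation for $\theta$. The change in the designated user's probability contributes $O(\delta)$. The remaining terms tend to the linearization of Step 2.

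The rescaled system is therefore smooth at $\delta=0$. There it is the product of the Hurwitz even part and the system of Step 4. For small $\delta$, it has a stable branch with a good response.

Now let the preferences $\chi$ evolve according to (1), and take the equilibrium with $\chi=\chi(\psi)$. Their rate $\rho\lambda$ tends to zero with $\delta$, so Lemma 3.2(1) applies. The Schur complement is
$$-I+\partial_\chi\big(m(x_i(\psi,\chi))\big)_{i>g},$$
which is Hurwitz because the response is good.

Fix a small $\delta>0$. With only $\psi_1,\dots,\psi_g$ held fixed, the ODE (1) now has a stable branch. The estimates of these $g$ users on it are at $C^1$ distance less than $\varepsilon$ from $X$. All other users are the auxiliary users. The attributes of the anchors and units span the attribute space. In case 3(b), the first $d+1$ coordinates of every attribute sum to one.

**Step 6: Forming the groups.** Replace each of the $g$ users by $L$ copies of probability $\lambda/L$. Since $\phi$ is affine in the preference, the other equations are unchanged when $\psi_i$ is read as the mean preference of group $i$. The means satisfy
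$$\dot\psi_i=\gamma\big(m(x_i)-\psi_i\big),\qquad\gamma=\rho\lambda/L .$$
Deviations from the means decay as $e^{-\gamma\tau}$. Thus $L$ controls the speed of the groups and nothing else.

We use Fenichel's theorem [21] in the following form. Suppose that a smooth system has a stable branch over a compact set, and that its parameter is made to evolve at speed $\gamma$. For small $\gamma$, there is a locally invariant $C^1$ graph that tends to the branch in $C^1$. A solution that starts at small distance $\varrho$ from the graph stays within $C\varrho e^{-c\tau}$ of a solution on the graph, as long as the parameter remains in the set.

Extend our branch to a slightly larger product of balls. The slow field points strictly into both that product and $\mathbb B^g$. The theorem then gives part 1 for all large $L$.

The tracking estimate also shows that an attractor of (4) lifts to an attractor of (1), on which the two flows are conjugate. Part 2 follows from Lemmas 2.1 and 2.2. ∎

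## 4.2 Flows and limit sets of user preferences

Keep $W$, $a$ and $\rho$ fixed as in Theorem 4.1. Let $\mathcal C$ be the relative interior of $\operatorname{conv}W$.

**Corollary 4.2.** *Let $f$ be a smooth vector field on $\mathcal C^g$, and let $\mathcal D\subset\mathcal C^g$ be compact. There are populations for which (4), after a constant rescaling of time, is arbitrarily close to $\dot\psi=f(\psi)$ in $C^1(\mathcal D)$.*

*Proof.* The mean map $m$ of a finite exponential family is a diffeomorphism from the span of the differences $w_k-w_l$ onto $\mathcal C$. For small $c>0$, define $X_i(\psi)=m^{-1}(\psi_i+cf_i(\psi))$ near $\mathcal D$, and extend it smoothly to $\mathbb R^{dg}$. Then $m(X_i(\psi))-\psi_i=cf_i(\psi)$. The set $\mathcal C^g$ is forward invariant under (4), and Theorem 4.1 gives the claim. ∎

Hyperbolic attractors persist under $C^1$ perturbation. Every hyperbolic attractor of a smooth flow on Euclidean space, including the chaotic ones, therefore occurs in (1) up to orbit equivalence. It captures the stochastic process with positive probability.

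Call a set *attainable* if, in some population, it is the limit set of the joint preferences of $g$ users with positive probability.

**Corollary 4.3.** *A nonempty compact set $\mathcal K\subset\mathbb R^{dg}$ is a Hausdorff limit of attainable sets if and only if it is connected and contained in $(\operatorname{conv}W)^g$.*

*Proof.* Attainable sets have both properties by Section 2.2, and Hausdorff limits preserve them.

Conversely, a set with both properties can be approximated by a smooth closed curve in $\mathcal C^g$. Add two further groups, with joint state $u\in\mathcal C^2$. Since $\dim\mathcal C^2\ge2$, we can give $u$ a vector field with a hyperbolic attracting cycle. Let $k(u)$ be a smooth map into the affine hull of $\mathcal C^g$ that carries this cycle onto the curve. Prescribe
$$\frac d{d\tau}\big(\psi-k(u)\big)=-\big(\psi-k(u)\big).$$
The joint field has a hyperbolic attracting periodic orbit that projects onto the curve. By Corollary 4.2, some population has an attracting periodic orbit as close to it as we wish. A limit set is invariant, so a limit set contained in that orbit is the whole orbit. ∎

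These results bear on the findings of [1] as follows.

**Exploration does not ensure a common preference.** For the items $(2,0)$ and $(0,1)$, the corollaries hold for every $a>0$. This includes the range $a<2/\|W\|^2$, in which a single user has a unique equilibrium [1, Theorem 3.3].

**An intercept does not ensure learning.** Placing the attributes on a hyperplane guarantees an equilibrium with correct estimates [1, Theorem 4.3]. For $W=I_2$ and every $a>2$, the same geometry also allows every feedback law.

**A correct initial model does not prevent these outcomes.** The initial preferences may have the form $\Theta v_n$. The reward model of the RS would then be exact if the users did not drift.

## 4.3 Effect of an intercept on the probability

With an intercept, positive probability in Theorem 4.1 cannot in general be improved to probability one.

**Theorem 4.4.** *Suppose that the attributes lie on a hyperplane that misses the origin, and let $y$ be a stable point. With positive probability, all preferences and estimates converge to $y$.*

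*Proof.* Some $\Theta$ satisfies $\Theta v_n=y$ for all $n$, and this gives an equilibrium. Use the norm $\|x\|^2=\sum_n\lambda_n|x_n|^2$. Let $\Pi$ be the orthogonal projection onto profiles of the form $(\Theta v_n)_n$. The common factor $M(y)$ cancels from the linearization, which is
$$\dot x=\Pi\psi-x,\qquad\dot\psi_n=\rho\lambda_n\big(H(y)x_n-\psi_n\big).$$
An eigenvector whose eigenvalue has nonnegative real part would satisfy $\|x\|\le\|\psi\|\le\|H(y)\|\,\|x\|$. This is impossible, since $\|H(y)\|<1$. The equilibrium is stable, and Lemma 2.2 applies. ∎

# 5 Concluding Remarks

The chain recurrent set in [1, Theorem 4.1] can be replaced by a set of equilibria when items are scalars. In higher dimensions, under Assumptions 1–3, the long term preferences of a set of users are constrained only by connectedness and the convex hull, up to approximation. A convergence theorem for these catalogues must restrict the population.

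Our construction is qualitative. The prescribed motion can fill the convex hull, and the groups contain all but a fixed number of the users. However, they account for a small share of arrivals, and they move slowly. We give no bound on the number of auxiliary users or on the probability of capture.

Three cases are not settled here: whether capture can be made almost sure without an intercept, whether universality survives equal arrival probabilities, and which catalogues that surround the origin are universal for small $a$.
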